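# Blind Recovery of Worst Case Expanders of Fixed Degree - A Threshold at One Half and a Square Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many columns of $\mathbf Y=\mathbf{AX}$ are needed to identify an unknown binary $(k,\epsilon,d)$ expander $\mathbf A$ with $n$ columns. The columns of $\mathbf X$ have uniformly random supports of size $k$ and adversarially chosen dissociated values. Murray and Tanner showed that $\mathcal O(\frac nk\log^2 n)$ samples suffice for a random encoder with balanced rows when $\epsilon\le1/6$, and proposed relaxing this condition. We determine how far it can be relaxed over the class of all expanders, with no restriction on row weights. Here $d$ and $\epsilon$ are fixed, and $k$ lies between a large constant and a small multiple of $n$.

For $\epsilon<1/2$ the sample complexity is $\Theta(\frac nk\log n)$. For $\frac12+\frac1{2d}\le\epsilon<1$ we prove lower and upper bounds which are both of the form
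$$\Theta\Big(\frac nk\log n\Big)\,e^{\Theta(k^2/n)}.$$
Weak expansion therefore costs only a constant factor up to sparsity $\sqrt n$, but rules out polynomial sample complexity beyond $\sqrt{n\log n}$. At linear sparsity every $\epsilon>1/2$ requires exponentially many samples. The upper bounds are information theoretic, and our decoders need not run in polynomial time.

## 1 Introduction

A matrix factorization can only be interpreted if the data determine the factors. In dictionary learning this is usually ensured by a strong condition on the dictionary, such as incoherence or the spark condition. For sparse binary dictionaries the natural condition is expansion. Murray and Tanner [1, 2] showed that a sufficiently good expander can be recovered together with the codes it has measured, even from far fewer samples than it has columns.

Their algorithm needs every small set of columns to cover more than $5/6$ of the largest possible number of rows. In this paper we ask what any algorithm can do as this fraction is lowered. Nothing is lost, up to constants, while it exceeds one half. Below one half we construct encoders that stay hidden for exponentially many noiseless samples. The construction relies on collisions between paired columns, which become common at sparsity $\sqrt n$. We then prove that no encoder of fixed degree and expansion can be hidden much longer.

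### 1.1 Data Model and Problem Definition

We identify a binary column $\mathbf a_l$ with its support, and write $\mathcal N(T):=\bigcup_{l\in T}\mathbf a_l$. The *weight* of a row is its number of ones.

**Definition 1 (Expanders and dissociated codes).** *$\mathcal E^{m\times n}_{k,\epsilon,d}$ is the set of binary $m\times n$ matrices with $d$ ones per column such that*
$$|\mathcal N(T)|>(1-\epsilon)d|T|\qquad\text{whenever }1\le|T|\le k.$$
*A vector is dissociated if distinct subsets of its support have distinct sums. Equivalently, its nonzeros satisfy no nontrivial relation with coefficients in $\{0,\pm1\}$. $\mathcal X_k^{n\times N}$ is the set of $n\times N$ matrices whose columns are dissociated and have at most $k$ nonzeros.*

The following is the Permuted Striped Block (PSB) model of [2], with the random encoder replaced by an arbitrary one.

**Definition 2 (Worst case PSB model).** *Fix $\mathbf A\in\mathcal E^{m\times n}_{k,\epsilon,d}$, and draw independent uniform $k$-subsets $S_1,\dots,S_N$ of $[n]$. An adversary who knows $\mathbf A$ and these sets chooses dissociated vectors $\mathbf x_i$ with supports $S_i$. The decoder knows $n,k,\epsilon,d$ and observes $\mathbf Y=\mathbf{AX}$.*

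*The sample complexity $N^*=N^*(n,k,\epsilon,d)$ is the least $N$ for which some decoder returns the set of columns of $\mathbf A$ with probability at least $2/3$, for every $m$, every $\mathbf A$ and every adversary.*

The guarantees of [1, 2] likewise use only the randomness of the supports of $\mathbf X$, and allow any dissociated values.

### 1.2 Motivation and Related Work

Three lines of work bear on $N^*$.

- **Blind combinatorial compressed sensing:** the guarantees of [1, 2] assume $\epsilon\le1/6$, a random encoder with bounded row weights, and proportional $k,m,n$. Weakening the first assumption is listed as a future extension in [1, Section 5]. The sample bound $\frac nk\log^2n$ is also suggested there to be sharp. We use their observation that repeated values in a sample mark out part of a column.

- **Decoding with a known encoder:** dissociated signals were brought into this area by Mendoza-Smith and Tanner [3], who decode them efficiently when $\epsilon\le1/4$. For general signals, the standard unique neighbour argument gives uniqueness if sets of size $2k$ expand with $\epsilon\le1/2$. We assume expansion only up to size $k$, and need a different argument (Lemma 9).

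- **Limits of dictionary learning:** Garfinkle and Hillar [4] prove identifiability under the spark condition, or a version of it restricted to a family of supports. Our encoders need not satisfy the spark condition. The lower bounds of Jung, Eldar and Görtz [5] are polynomial and arise from noise. Awasthi and Vijayaraghavan [6] give non-identifiable dictionaries using a specially designed support distribution. Our lower bound is exponential, with no noise and with uniform supports. Square root sparsity is a familiar limit of particular algorithms [7, 8], whereas here it limits every decoder.

| Source | Encoder | $\epsilon$ | Samples | Efficient decoder |
|---|---|---|---|---|
| [1, 2] | random, balanced rows | $\le1/6$ | $\mathcal O(\frac nk\log^2n)$ | yes |
| This paper | any expander | $<1/2$ | $\Theta(\frac nk\log n)$ | not claimed |
| This paper | any expander | $[\frac12+\frac1{2d},1)$ | $\Theta(\frac nk\log n)e^{\Theta(k^2/n)}$ | not claimed |

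Table 1: Sample complexity of blind recovery for fixed $d$. The first row assumes proportional scaling. The ranges of $k$ for the others are given in Theorem 1.

### 1.3 Main Contributions

Our contributions are 1) a family of encoders that is hard for every decoder, 2) an algorithm, Certified Sample Factorization (CSF), whose sample bound has the same form, and 3) a uniqueness theorem showing that the construction cannot be pushed below one half.

**Theorem 1.** *Fix $d\ge2$ and $\epsilon\in(0,1)$. There are constants $c,C>0$, depending only on $d$ and $\epsilon$, for which the following hold in the worst case PSB model whenever $k\ge C$.*

1. ***Lower bound above one half:*** *let $\epsilon>1/2$, and let $L$ be the least positive even integer with $\epsilon\ge\frac12+\frac1{Ld}$. If $k\le cn$, then*
$$N^*\ge c\,\frac nk\,\ln(n)\,\exp\big(cn(k/n)^L\big).$$

2. ***Upper bound for any expansion:*** *if $k\le cn$ and*
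$$N\ge C\,\frac nk\,\ln(n)\,\exp(Ck^2/n),$$
*then CSF returns the set of columns of $\mathbf A$ with probability at least $1-1/n$.*

3. ***Uniqueness below one half:*** *let $\epsilon<1/2$ and $k\le n/2$. If $N\ge C\frac nk\ln n$, then with probability at least $1-1/n$ the pair $(\mathbf A,\mathbf X)$ is, up to permutation, the only factorization of $\mathbf Y$ in $\mathcal E^{m\times n}_{k,\epsilon,d}\times\mathcal X^{n\times N}_k$. Moreover $N^*\ge c\frac nk\ln n$.*

If $\epsilon\ge\frac12+\frac1{2d}$ then $L=2$, and statements 1 and 2 differ only in their constants. For such $\epsilon$ and $C\le k\le cn$, it follows that $N^*=\mathcal O(\frac nk\log n)$ exactly when $k=\mathcal O(\sqrt n)$. Likewise, $N^*$ is polynomial in $n$ exactly when $k=\mathcal O(\sqrt{n\log n})$.

If $k/n$ is a sufficiently small constant, then for every fixed $d\ge2$,
$$N^*=\Theta(\log n)\quad\text{for }\epsilon<\tfrac12,\qquad\qquad N^*=e^{\Theta(n)}\quad\text{for }\tfrac12<\epsilon<1 .$$
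As a condition for identifiability, $1/6$ can therefore be replaced by any constant below $1/2$, and by none above it.

Section 2 describes the algorithm and the hard encoders. Section 3 proves Theorem 1, and Section 4 gives variants of the lower bound. The lemmas are proved in the Appendix.

## 2 Algorithmic Ideas and Hard Encoders

We use the following conventions.

- Implied constants depend only on $d$ and $\epsilon$, and $k$ is sufficiently large in terms of them.
- $\mathbf A(R,U)$ is the submatrix with rows $R$ and columns $U$.
- The *pattern* of row $j$ in a sample $\mathbf y=\mathbf{Ax}$ is $\{l\in\operatorname{supp}(\mathbf x):j\in\mathbf a_l\}$. By dissociation, two entries of $\mathbf y$ are equal iff their patterns are equal, and an entry is zero iff its pattern is empty.

### 2.1 The Certified Sample Factorization Algorithm (CSF)

When $\epsilon$ is large, the frequency of a value no longer shows that it is a single entry of $\mathbf x$. CSF instead certifies all $k$ entries of a sample at once, and discards the samples it cannot certify. Call a nonempty set of rows *joined* if some column of $\mathbf Y$ is constant and nonzero on it.

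**Algorithm 1** CSF$(\mathbf Y,k,d)$

1. Let $R$ be the set of rows of $\mathbf Y$ with at least $e^{-5}N$ zeros.
2. For each column $\mathbf y$ of $\mathbf Y$, search for distinct nonzero numbers $\omega_1,\dots,\omega_{k-1}$ such that
   - the sets $J_s:=\{j\in R:y_j=\omega_s\}$ are nonempty;
   - no union $J_s\cup J_t$ with $s\ne t$ is joined;
   - $\omega_k:=\frac1d\sum_{j\in[m]}y_j-\sum_{s<k}\omega_s$ is nonzero.
3. If they exist, *accept* $\mathbf y$, and find binary vectors $\mathbf b_s$ with $\mathbf y=\sum_{s\le k}\omega_s\mathbf b_s$.
4. **Return** the set of all vectors found in step 3.

The value $\omega_k$ need not be visible anywhere in $\mathbf y$. This lets CSF reach columns whose rows are all crowded by other columns. Say that $\mathbf Y$ is *faithful* if every nonempty subset of $R$ that is contained in a column of $\mathbf A$ is joined.

**Lemma 1 (Certificates are sound).** *Every joined set is contained in a column of $\mathbf A$. If $\mathbf Y$ is faithful and sample $i$ is accepted, then step 3 finds exactly the columns $\mathbf a_l$, $l\in S_i$.*

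For a proof see Appendix A.1.

### 2.2 The construction of the hard encoders

Let $L\ge2$ be even, $\epsilon\ge\frac12+\frac1{Ld}$ and $(L+1)g\le n$. For $\sigma\in\{0,1\}^g$, the matrix $\mathbf A_\sigma$ has two special rows $u,v$ and three kinds of columns.

- **Paths.** Each of $g$ paths has blocks of rows $P_0,\dots,P_L$, of sizes $1,d-1,1,\dots,d-1,1$. Here $P_0=\{u\}$, $P_L=\{v\}$, and the other blocks consist of new rows. The columns of the path are $P_{s-1}\cup P_s$ for $s\in[L]$.
- **Switches.** For $t\in[g]$ take a set $Q_t$ of $d-1$ new rows. Column $t$ is $Q_t\cup\{u\}$ if $\sigma_t=1$, and $Q_t\cup\{v\}$ if $\sigma_t=0$.
- **Filler.** The remaining columns form any fixed $(k,\epsilon,d)$ expander on new rows. For example, they may be disjoint.

**Lemma 2 (The hard encoders expand).** *Every $\mathbf A_\sigma$ is a $(k,\epsilon,d)$ expander.*

The alternating sum of the columns of a path is $\mathbf e_u-\mathbf e_v$. One complete path in a sample can therefore cancel the effect of all the switches. Call a support *masked* if it contains all the columns of some path, and *open* otherwise.

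**Lemma 3 (Masked samples carry no information).** *For each $\sigma$ and each support $S$ there is a dissociated $\mathbf x$ with support $S$ such that the following holds. If $S$ is masked, $\mathbf A_\sigma\mathbf x$ depends only on $S$. If $S$ is open, it depends only on $S$ and the bits $\sigma_t$ with $t\in S\cap[g]$.*

Both lemmas are proved in Appendix A.2.

## 3 Theoretical Guarantees

### 3.1 Key supporting Lemmas

We begin with two standard estimates, proved in Appendix A.3.

**Lemma 4 (Random supports).**

1. *Let $4\Lambda\le k\le n/2$, let $F\subseteq[n]$ have size at most $\Lambda n/k$, and let $l\notin F$. A uniform $k$-subset $S$ satisfies $\mathbb P(S\cap F=\emptyset)\ge e^{-4\Lambda}$ and $\mathbb P(l\in S,\ S\cap F=\emptyset)\ge\frac kne^{-4\Lambda}$.*
2. *If $k\le g/2$ and $M\le\frac g{3k}\ln g$, then $M$ independent uniform $k$-subsets of $[g]$ cover $[g]$ with probability at most $g^{-1/2}$.*

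The next three lemmas hold for every $\epsilon<1$, and show that CSF accepts often enough. Let $\rho:=4dk$. Let $H$ be the set of rows of weight greater than $n/k$, so that $|H|\le dk$.

**Lemma 5 (Exceptional columns).** *There is a constant $K$, and for each set $G$ of at most $\rho$ rows a set $E(G)\subseteq[n]$, such that:*

1. *$|E(G)|\le K\rho$;*
2. *$G\subseteq G'$ implies $E(G)\subseteq E(G')$;*
3. *for any set $F$ of at most $\rho$ rows, at most $dK|F|$ columns outside $E(G)$ are contained in $G\cup F$.*

Call an ordered pair of distinct indices $p,q\notin E(G)$ *$G$-bad* if $(\mathbf a_p\triangle\mathbf a_q)\setminus G$ is contained in some column of $\mathbf A$.

**Lemma 6 (Bad pairs are rare).** *If $H\subseteq G$ and $|G|\le\rho$, then there are $\mathcal O(n+n^2/k^2)$ $G$-bad pairs.*

Fix $l\in[n]$. For $T\subseteq[n]\setminus\{l\}$ and $p\in T$, put
$$W_p(T):=\mathbf a_p\setminus\big(H\cup\mathbf a_l\cup\mathcal N(T\setminus\{p\})\big).$$
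Call $T$ *$l$-clean* if, for all distinct $p,q\in T$, no column contains $W_p(T)\cup W_q(T)$. When $|T|\ge2$ this forces $W_p(T)\neq\emptyset$, since otherwise the union lies in $\mathbf a_q$.

**Lemma 7 (Probability of a clean sample).** *There are constants $c_1,C_1>0$ such that, for $C_1\le k\le c_1n$ and every $l$, a uniform $(k-1)$-subset of $[n]\setminus\{l\}$ is $l$-clean with probability at least $\exp(-C_1(1+k^2/n))$.*

See Appendices A.4 to A.6 for the proofs.

The remaining lemmas concern $\epsilon<1/2$. Write $1-\epsilon=\frac12+3\delta$, so that $0<\delta<1/6$. The first is a version of the closure argument for expanders used in proof complexity, see for example [9].

**Lemma 8 (Expansion after deleting rows).** *For any set $G$ of at most $\delta^2dk$ rows there is $\Omega\subseteq[n]$ with $|\Omega|\le|G|/(\delta d)$ such that*
$$|\mathcal N(T)\setminus(G\cup\mathcal N(\Omega))|\ge(\tfrac12+\delta)d|T|\qquad\text{for all }T\subseteq[n]\setminus\Omega\text{ with }|T|\le k.$$

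**Lemma 9 (Expansion up to size $k$ determines dissociated codes).** *Let $\mathbf M$ be a binary matrix with at most $d$ ones per column, in which $|\mathcal N(T)|\ge(\frac12+\delta)d|T|$ for $|T|\le k$. If $k$ is large enough in terms of $d$ and $\delta$, then $\mathbf M$ is injective on dissociated vectors with at most $k$ nonzeros.*

Set $\lambda:=3/\delta^3$ and $f:=d+\lceil1/(6\delta)\rceil$. Call $U\subseteq[n]$ *admissible* if $U=[n]$ or $|U|\le k$. Let $H_{[n]}$ be the set of rows of weight greater than $\lambda n/k$. For $|U|\le k$, let $H_U$ be the set of rows lying in more than $\lambda$ columns of $U$. In both cases
$$|H_U|\le d\min(|U|,k)/\lambda.\tag{3.1}$$

The supports are *isolating* if the following holds for every admissible $U$, every $l\in[n]$ and every set $J$ of at most $f$ rows outside $H_U$: some $S_i$ contains $l$, and contains no column of $U\setminus\{l\}$ that meets $J$.

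**Lemma 10 (Isolation implies uniqueness).** *Let $\epsilon<1/2$ and let the supports be isolating. If $\mathbf Y=\mathbf{BZ}$ with $\mathbf B\in\mathcal E^{m\times n}_{k,\epsilon,d}$ and $\mathbf Z\in\mathcal X^{n\times N}_k$, then $(\mathbf B,\mathbf Z)=(\mathbf A,\mathbf X)$ up to permutation.*

These three lemmas are proved in Appendices A.7 to A.9.

### 3.2 Proof of Theorem 1

**Statement 1.** Suppose that $g\ge100$, $2L\le k\le g/2$ and $(L+1)g\le n$. We prove that
$$N^*>\frac{g\ln g}{30k}\exp\big(g(k/2n)^L\big).\tag{3.2}$$
The statement then follows by taking $g=\lfloor n/(L+1)\rfloor$.

A given path lies in a uniform $k$-subset with probability at least $(k/2n)^L$. The membership indicators of such a subset are negatively associated [10]. In particular, for decreasing events that depend on disjoint sets of indicators, the probability of their intersection is at most the product of their probabilities. A support is therefore open with probability at most
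$$q:=\exp\big(-g(k/2n)^L\big).$$

Let $N$ be at most the right side of (3.2). By Markov's inequality, with probability at least $9/10$ there are at most $\frac g{3k}\ln g$ open samples.

Condition on all the sets $S_i\setminus[g]$, which determine which samples are open. The sets $S_i\cap[g]$ are then independent uniform subsets of given sizes, each at most $k$. They can be enlarged to independent uniform $k$-subsets of $[g]$. By Lemma 4, the overall probability that the open samples contain every switch is at most $\frac1{10}+g^{-1/2}\le\frac15$.

Choose $\sigma$ uniformly and use the values from Lemma 3. If switch $t$ lies in no open sample, then flipping $\sigma_t$ changes the set of columns and leaves $\mathbf Y$ unchanged. On this event any decoder succeeds with probability at most $1/2$. Its success probability averaged over $\sigma$ is thus at most $\frac15+\frac45\cdot\frac12<\frac23$, which proves (3.2).

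**Statement 2.** A row of weight at most $n/k$ gives a zero entry with probability at least $e^{-4}$, by Lemma 4. A row of weight greater than $6n/k$ does so with probability at most $e^{-6}$. There are at most $dn$ nonzero rows. For large $C$, each of the following events therefore has probability at least $1-1/(3n)$.

- The set $R$ contains every row outside $H$, and no row of weight greater than $6n/k$. This follows from Hoeffding's inequality and a union bound.
- For each $l$, some sample contains $l$ and no other column meeting a row of $\mathbf a_l$ of weight at most $6n/k$. This follows from Lemma 4 with $\Lambda=6d$.
- For each $l$, some $S_i$ contains $l$ and has $S_i\setminus\{l\}$ $l$-clean. By Lemma 7, each sample does so with probability at least $\frac kn\exp(-C_1(1+k^2/n))$.

These events depend only on the supports. The first two make $\mathbf Y$ faithful, so CSF returns only true columns by Lemma 1.

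Given $l$, take the sample from the third event and put $T=S_i\setminus\{l\}$. Use the $k-1$ values $x_{p,i}$, $p\in T$, in step 2. The set $J_p$ of the value $x_{p,i}$ contains $W_p(T)\ne\emptyset$. No column contains $J_p\cup J_q$ for $p\ne q$, so this union is not joined. Finally $\omega_k=x_{l,i}\ne0$. The sample is accepted, and $\mathbf a_l$ is returned.

**Statement 3.** Each requirement in the definition of isolating supports asks for a sample that contains $l$ and avoids a set $F$ of at most $f\lambda n/k$ columns. For $U=[n]$ there are at most $n(dn+1)^f$ pairs $(l,F)$. For $|U|\le k$ we have $|F|\le f\lambda$, so all these $U$ together give at most $n(n+1)^{f\lambda}$ pairs. Lemma 4 and a union bound show that the supports are isolating with probability at least $1-1/n$. Lemma 10 then gives uniqueness.

For the lower bound take $n$ disjoint columns. Let each have its last one in one of two rows reserved for it, chosen at random, and use fixed dissociated values. A column that occurs in no sample can be guessed with probability at most $1/2$. Lemma 4 with $g=n$ gives $N^*>\frac n{3k}\ln n$. □

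## 4 Variants of the lower bound

**Wide encoders.** The paths and switches use at most $Ldg$ rows. Taking $g$ to be a small multiple of $n$ and using a wide filler gives hard encoders with $m<n$.

The bound also holds at the optimal measurement rate, if $d$ may grow. For fixed $\epsilon_0>0$ and $k\le n/2$ there are $(k,\epsilon_0,d_0)$ expanders with $d_0=\mathcal O(\log(n/k))$ and $\mathcal O(k\log(n/k))$ rows [3, Theorem II.3]. By repeating rows we may assume $d_0$ exceeds any given constant.

Take $L=2$, $n=3g$ and $d=d_0+1$. Use the $2g$ columns of such an expander as the middle blocks $P_1$ and the sets $Q_t$. Each is used at most twice, so $|\mathcal N(T)|>(1-\epsilon_0)(d-1)|T|/2$ for $1\le|T|\le k$. The proofs of Lemma 3 and (3.2) are unchanged. Hence for any fixed $\epsilon>1/2$, bound (3.2) with $L=2$ holds for encoders with $m=\mathcal O(k\log(n/k))$.

**The role of row weights.** Heavy rows are necessary for hiding $\mathbf A$ when $d$ is fixed. If all weights are $\mathcal O(n/k)$, then by Lemmas 1 and 4 the columns are, with high probability, exactly the joined sets of size $d$ after $\mathcal O(\frac nk\log n)$ samples.

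The rows need not be very heavy, however. With $g$ paths, one switch and disjoint filler, all weights are at most $g+1$. A decoder then succeeds with probability at most $\frac12+\frac12Nq$. At linear sparsity, weights growing faster than $\log n$ already force a superpolynomial number of samples.

**Recovering the codes.** For recovery of both factors, one half is the limit even with bounded rows. Take four cyclically arranged blocks of sizes $1,d-1,1,d-1$, and use the unions of adjacent blocks as columns. A disjoint union of $n/4$ copies has row weight two, so it is an expander for every $\epsilon>1/2$.

At linear sparsity a sample contains a whole copy with probability $1-e^{-\Omega(n)}$. The alternating vector $\mathbf w$ on that copy has $\mathbf{Aw}=0$. For all but finitely many $t$, the vector $\mathbf x+t\mathbf w$ is dissociated with the same support. Thus $\mathbf X$ is not determined even when $\mathbf A$ is known.

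## 5 Conclusions and future extensions

For expanders of fixed degree, blind recovery has the coupon collector sample complexity throughout $\epsilon<1/2$. With any weaker constant expansion it keeps this complexity up to sparsity $\sqrt n$. Once $\epsilon\ge\frac12+\frac1{2d}$, it pays a factor $e^{\Theta(k^2/n)}$ beyond that point. Several questions remain open.

- **The critical window:** for $\frac12<\epsilon<\frac12+\frac1{2d}$ our exponents are $n(k/n)^L$ and $k^2/n$. They have the same order at linear sparsity, but not in general. At $\epsilon=1/2$ we have no lower bound beyond coupon collecting.
- **Growing degree and computation:** the constants in our upper bounds grow at least exponentially with $d$. CSF uses exhaustive search and solves subset sum problems. An efficient decoder for balanced encoders, valid for all $\epsilon<1/2$ with constants independent of $d$, would be of interest.
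- **Independent values:** the lower bound uses code values that depend on the encoder. It does not address values drawn independently of $\mathbf A$, for which moment methods may help.

## A Proofs deferred to Appendix

### A.1 Proof of Lemma 1

The rows of a joined set share a nonempty pattern in some sample, and any column in that pattern contains the set.

Now let $\mathbf y=\mathbf{Ax}$ be accepted, with support $S$. Let $\Pi_s\ne\emptyset$ be the common pattern of the rows in $J_s$. A column in $\Pi_s\cap\Pi_t$ would contain $J_s\cup J_t$, which would then be joined by faithfulness. So $\Pi_1,\dots,\Pi_{k-1}$ are disjoint.

Since $\sum_jy_j=d\sum_lx_l$, the number $\omega_k$ is the sum of $\mathbf x$ over $\Pi_k:=S\setminus\bigcup_{s<k}\Pi_s$. It is nonzero, so $\Pi_k\neq\emptyset$. These $k$ nonempty sets partition a set of size $k$, and hence are singletons. The $\omega_s$ are therefore the nonzeros of $\mathbf x$. By dissociation, each $y_j$ is a subset sum of them in exactly one way. □

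### A.2 Proofs of Lemmas 2 and 3

*Lemma 2.* The filler uses separate rows, so it is enough to consider a nonempty set $T$ of path and switch columns. We first count rows other than $u$ and $v$.

A switch contributes $d-1\ge d/2$ rows. A maximal run of $t$ consecutive columns of a path covers $t+1$ blocks. Their total size is $td/2$ plus half the sizes of the two end blocks, which is at least $td/2+1$. A run that is not a whole path contains at most one of $u,v$, and so contributes at least $td/2$. A whole path contributes $Ld/2-1$. All these contributions are disjoint.

If $T$ contains no whole path, then $|\mathcal N(T)|\ge d|T|/2$. Otherwise $u,v\in\mathcal N(T)$, and $|\mathcal N(T)|\ge d|T|/2-|T|/L+2$. Both bounds exceed $(1-\epsilon)d|T|$. □

*Lemma 3.* Fix reals $\xi_1,\dots,\xi_n$ that are linearly independent over $\mathbb Q$. Let $\boldsymbol\xi_S$ agree with them on $S$ and vanish elsewhere. Then
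$$\mathbf A_\sigma\boldsymbol\xi_S=\mathbf A_0\boldsymbol\xi_S+\theta(\mathbf e_u-\mathbf e_v),\qquad\theta:=\sum_{t\in S\cap[g]}\sigma_t\xi_t .$$
For open $S$ take $\mathbf x=\boldsymbol\xi_S$.

For masked $S$, let $\mathbf w$ have entries $1,-1,\dots,1,-1$ along the first path contained in $S$, and zeros elsewhere. Then $\mathbf A_\sigma\mathbf w=\mathbf e_u-\mathbf e_v$, so $\mathbf x:=\boldsymbol\xi_S-\theta\mathbf w$ satisfies $\mathbf A_\sigma\mathbf x=\mathbf A_0\boldsymbol\xi_S$. The map from $\boldsymbol\xi_S$ to $\mathbf x$ adds integer multiples of switch coordinates to path coordinates, and is invertible over $\mathbb Z$. The entries of $\mathbf x$ on $S$ are therefore linearly independent over $\mathbb Q$. In particular they are nonzero and dissociated. □

### A.3 Proof of Lemma 4

For part 1, draw the elements of $S$ one at a time, after conditioning on $l\in S$ in the second case. Each draw is from at least $n/2$ candidates, and hits $F$ with probability at most $2\Lambda/k\le1/2$. Now use $(1-2\Lambda/k)^k\ge e^{-4\Lambda}$.

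For part 2, the number of uncovered elements has mean $\mu=g(1-k/g)^M\ge g\,4^{-kM/g}\ge\sqrt g$. The events that two given elements are uncovered are negatively correlated, so the variance is at most $\mu$. By Chebyshev's inequality, the number is zero with probability at most $1/\mu$. □

### A.4 Proof of Lemma 5

Let $r:=\lfloor(1-\epsilon)dk\rfloor\ge2d$. By expansion, a set of at most $r$ rows contains fewer than $k$ columns. Consider a set of $h$ rows with $r<h\le3\rho$. A uniform $r$-subset of it retains each column inside it with probability at least $((r-d)/h)^d\ge(r/6\rho)^d$. This is bounded below by a positive constant. Hence there is a constant $K$ such that
$$\text{any set of at most }3\rho\text{ rows contains at most }K\rho\text{ columns.}\tag{A.1}$$

Call $T\subseteq[n]$ *$G$-dense* if $|\mathcal N(T)\setminus G|\le\rho$ and every row of $\mathcal N(T)\setminus G$ lies in more than $dK$ columns of $T$.

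Let $T$ be a union of two $G$-dense sets. It satisfies the second condition, and $|T|\le K\rho$ by (A.1). Counting ones gives $|\mathcal N(T)\setminus G|\le d|T|/(dK)\le\rho$, so $T$ is $G$-dense.

Define $E(G)$ as the union of all $G$-dense sets. It is $G$-dense, so property 1 follows from (A.1). Property 2 holds because a $G$-dense set is $G'$-dense.

For property 3, start with all columns contained in $G\cup F$. While some row of $F\setminus G$ lies in between $1$ and $dK$ remaining columns, discard those columns. Each row is used at most once, so at most $dK|F|$ columns are discarded. The remainder is $G$-dense, and so lies in $E(G)$. □

### A.5 Proof of Lemma 6

For a bad pair $(p,q)$ put $W:=\mathbf a_p\setminus(\mathbf a_q\cup G)$. Since $\mathbf a_p\subseteq G\cup W\cup\mathbf a_q$, Lemma 5 leaves at most $2d^2K$ choices of $p$ for each $(q,W)$. It suffices to count the pairs $(q,W)$. At most $n$ of them have $W=\emptyset$.

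Fix $W\ne\emptyset$, and let $n_W$ be the number of columns containing it. As $W$ avoids $H$, we have $n_W\le n/k$. Split these columns into $\lceil n_W/k\rceil$ groups of size at most $\min(k,n_W)$.

Let $\mathbf a_s$ be a column containing $(\mathbf a_p\triangle\mathbf a_q)\setminus G$. Both $\mathbf a_p$ and $\mathbf a_s$ contain $W$, and
$$\mathbf a_q\subseteq G\cup\mathbf a_p\cup\mathbf a_s .$$
So $\mathbf a_q\subseteq G\cup F$, where $F$ is the set of rows covered by two of the groups, possibly equal. Here $|F|\le2d\min(k,n_W)\le\rho$. By Lemma 5, the number of possible $q$ is at most
$$\lceil n_W/k\rceil^2\cdot2d^2K\min(k,n_W)\le8d^2K\,n_W\,(1+n/k^2).$$
Each column has $2^d$ subsets, so $\sum_Wn_W\le2^dn$. Summing over $W$ proves the lemma. □

### A.6 Proof of Lemma 7

We show that a larger random set becomes clean after a few deletions, and then subsample it. Assume $k\le n/4$. Let $T'$ be a uniform $2k$-subset of $[n]\setminus\{l\}$, listed in random order. For distinct $p,q\in T'$ define
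$$G_p:=H\cup\mathbf a_l\cup\mathcal N(T'\setminus\{p\}),\qquad G_{pq}:=H\cup\mathbf a_l\cup\mathcal N(T'\setminus\{p,q\}).$$
These sets have size at most $\rho$. *Mark* $p$ if $p\in E(G_p)$, or if $(p,q)$ is $G_{pq}$-bad for some $q\in T'$.

Given all entries of the list but one, $G_p$ is fixed and the remaining entry $p$ is uniform on at least $n/2$ values. Given all but two, $G_{pq}$ is fixed and $(p,q)$ is uniform on at least $n^2/4$ pairs. By Lemmas 5 and 6, the expected number of marks is at most
$$2k\cdot\frac{2K\rho}n+4k^2\cdot\frac4{n^2}\cdot\mathcal O\Big(n+\frac{n^2}{k^2}\Big)=\mathcal O\Big(1+\frac{k^2}n\Big).$$
By Markov's inequality, with probability at least $1/2$ there are at most $t=\mathcal O(1+k^2/n)$ marks. For $k$ large and $k/n$ small we have $t\le k/2$.

Let $p,q$ be distinct and unmarked. Since $E(G_{pq})\subseteq E(G_p)\cap E(G_q)$, neither lies in $E(G_{pq})$. The pair is not $G_{pq}$-bad, so no column contains
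$$(\mathbf a_p\triangle\mathbf a_q)\setminus G_{pq}=W_p(T')\cup W_q(T').$$
Passing to a subset of $T'$ only enlarges the sets $W_p$. Hence every subset of $T'$ with no marked element is $l$-clean.

Let $T$ be a uniform $(k-1)$-subset of $T'$. It avoids any given $t'\le t$ elements with probability
$$\prod_{i=0}^{t'-1}\frac{k+1-i}{2k-i}\ge4^{-t}.$$
Thus $T$, which is a uniform $(k-1)$-subset of $[n]\setminus\{l\}$, is $l$-clean with probability at least $\frac12 4^{-t}$. □

### A.7 Proof of Lemma 8

Among sets $\Omega$ of size at most $k$ with $|\mathcal N(\Omega)\setminus G|\le(\frac12+2\delta)d|\Omega|$, choose a largest one. The empty set qualifies, so one exists. Expansion gives $\delta d|\Omega|\le|G|$, and hence $|\Omega|\le\delta k$.

If $T$ is nonempty and disjoint from $\Omega$, with $|T|\le k-|\Omega|$, then maximality gives
$$|\mathcal N(T)\setminus(G\cup\mathcal N(\Omega))|>(\tfrac12+2\delta)d|T|.$$
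If $k-|\Omega|<|T|\le k$, apply this to a subset of $T$ of size $k-|\Omega|\ge(1-\delta)|T|$. The claim follows because $(\frac12+2\delta)(1-\delta)\ge\frac12+\delta$. □

### A.8 Proof of Lemma 9

Suppose $\mathbf{Mx}=\mathbf{Mz}$ for two such vectors, with $\mathbf w:=\mathbf x-\mathbf z\ne0$. Let $D:=\operatorname{supp}(\mathbf w)$. A row that meets $D$ meets it at least twice, so $|\mathcal N(D)|\le d|D|/2$. Therefore $k<|D|\le2k$. We construct a random subset of $D$ that contradicts expansion. Asymptotics refer to $k\to\infty$.

**Classes.** Split $D$ into
$$D_x:=\operatorname{supp}(\mathbf x)\setminus\operatorname{supp}(\mathbf z),\qquad D_z:=\operatorname{supp}(\mathbf z)\setminus\operatorname{supp}(\mathbf x),$$
and the remainder $D_0$. Then
$$|D_0|+\tfrac12(|D_x|+|D_z|)\le k.\tag{A.2}$$
Put $V_x:=\{|w_l|:l\in D_x\}$ and $V_z:=\{|w_l|:l\in D_z\}$. Each of these sets is dissociated.

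Partition $D$ into *classes* according to the value of $|w_l|$, and identify a class with its value. A class contains at most one element of $D_x$ and at most one of $D_z$. If a row meets $D$ exactly twice, both columns are in the same class.

Let $h:=\lceil k^{1/5}\rceil$. A class is *fixed* if it is contained in $D_0$ or has at least $h$ elements. Otherwise it is *free*, and its value lies in $V_x\cup V_z$.

**Critical rows.** A row is *critical* if it meets $D$ in exactly three columns, and these belong to three different free classes. A signed sum of the three values vanishes. Two of them lie in the same one of $V_x,V_z$, and by dissociation the third does not. Call this third class the *owner* of the row, choosing one if there are several possibilities.

We claim that all rows owned by a class $\nu$ meet one common other class. Say $\nu\notin V_x$. Each such row writes $\nu$ as a signed sum of two distinct elements of $V_x$. Any two different expressions must share an element with opposite signs, since otherwise their difference is a nontrivial $\{0,\pm1\}$ relation.

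The pairs used are therefore pairwise intersecting. If they have no common element, three of them form a triangle. Each element of the triangle then occurs in its two expressions with opposite signs. Adding the three expressions gives $3\nu=0$, which is false. This proves the claim.

**Pieces.** Join each owner to such a common class. In the resulting graph on the free classes, each component has at most one cycle, and all degrees are at most $dh$. Every critical row meets both ends of some edge.

In each component with more than $h^2$ vertices, delete an edge of the cycle if there is one, and root the resulting tree. Then repeatedly detach a minimal rooted subtree with at least $h^2$ vertices. Such a subtree has at most $dh^3$ vertices. Altogether at most $4k/h^2$ edges are deleted.

Call the resulting components *pieces*. Each contains at most $dh^4$ columns. All but $4dk/h$ critical rows have two of their columns in one piece.

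**The random set.** Let $T$ contain all fixed classes, and each piece independently with probability $1/2$. Put $\beta_l:=\mathbb P(l\in T)\in\{\frac12,1\}$ for $l\in D$. Apart from the excepted critical rows, every row $j$ meeting $D$ satisfies
$$\mathbb P(j\in\mathcal N(T))\le\tfrac12\sum_{l\in D:\,M_{jl}=1}\beta_l .$$
There are three cases to check.

- If $j$ meets $D$ twice, both sides equal the common value of $\beta_l$.
- If $j$ meets $D$ at least four times, or three times including a fixed class, the right side is at least $1$.
- Otherwise its three columns lie in at most two pieces. The left side is at most $3/4$, and the right side equals $3/4$.

Summing over rows gives
$$\mathbb E|\mathcal N(T)|\le\tfrac d2\,\mathbb E|T|+o(k).\tag{A.3}$$

There are at most $2k/h$ classes of size at least $h$, so (A.2) gives $\mathbb E|T|\le k+2k/h$. Also $\operatorname{Var}|T|\le dh^4k=o(k^2)$. It follows that $\mathbb E\min(|T|,k)=\mathbb E|T|-o(k)$. Expansion now yields
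$$\mathbb E|\mathcal N(T)|\ge(\tfrac12+\delta)d\,\mathbb E|T|-o(k).$$
Since $\mathbb E|T|\ge|D|/2>k/2$, this contradicts (A.3) for large $k$. □

### A.9 Proof of Lemma 10

Call an admissible set $U$ *residual* if, after permuting the columns of $\mathbf B$ and the rows of $\mathbf Z$, row $l$ of $\mathbf Z$ equals row $l$ of $\mathbf X$ for every $l\notin U$. The set $[n]$ is residual. We show that every nonempty residual set contains a smaller one. Let $U$ be residual, and put $R:=[m]\setminus H_U$ and $\mu:=\min(|U|,k)$. Throughout, $\mathcal N$ refers to $\mathbf A$.

**Step 1: columns outside $U$ agree on $R$.** Let $j\in R$ and $l\notin U$. By isolation, some sample $i$ contains $l$ and no column of $U$ meeting $j$. The pattern of $j$ under $(\mathbf A,\mathbf x_i)$ then lies outside $U$, where $\mathbf x_i$ and $\mathbf z_i$ agree. It is therefore a subset of $\operatorname{supp}(\mathbf z_i)$ on which $\mathbf z_i$ sums to $y_{j,i}$. By dissociation it equals the pattern of $j$ under $(\mathbf B,\mathbf z_i)$. As $l$ lies in both supports, $A_{jl}=B_{jl}$.

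Subtracting these columns gives
$$\mathbf A(R,U)\,\mathbf X(U,[N])=\mathbf B(R,U)\,\mathbf Z(U,[N]).\tag{A.4}$$

**Step 2: most columns in $U$ agree on $R$.** By (3.1), Lemma 8 applies to $G=H_U$. Let $\Omega_0$ be the set it provides. For $l\in U\setminus\Omega_0$, the sets $\mathbf a_l\cap R$ have more than $d/2$ elements. They are distinct, because the union of any two has more than $d$ elements.

Fix such an $l$, and let $I:=\{p\in U:\mathbf b_p\supseteq\mathbf a_l\cap R\}$. Any $t$ of these columns cover at most $(t+1)d/2$ rows. For $1\le t\le k$, expansion of $\mathbf B$ forces $t<1/(6\delta)$. Since $k$ is large, $|I|<1/(6\delta)$.

Suppose that each $p\in I$ has a row $j_p\in(\mathbf b_p\cap R)\setminus\mathbf a_l$. Apply isolation with $J=(\mathbf a_l\cap R)\cup\{j_p:p\in I\}$, which has at most $f$ rows. In the resulting sample $i$, the left side of (A.4) equals $x_{l,i}\neq0$ on $\mathbf a_l\cap R$ and vanishes at every $j_p$.

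On the right side, the rows of $\mathbf a_l\cap R$ must then share a nonempty pattern. So $z_{p,i}\ne0$ for some $p\in I$. Row $j_p$ has a nonempty pattern and cannot vanish, a contradiction.

Hence some $p\in U$ has $\mathbf b_p\cap R=\mathbf a_l\cap R$. Different $l$ give different $p$. After permuting within $U$, we may assume that $\mathbf b_l\cap R=\mathbf a_l\cap R$ for all $l\in U\setminus\Omega_0$.

**Step 3: most codes in $U$ agree.** Put
$$G_1:=H_U\cup\bigcup_{l\in U\cap\Omega_0}(\mathbf a_l\cup\mathbf b_l).$$
By (3.1) and Lemma 8, $|G_1|\le(1+2/\delta)|H_U|\le\delta^2d\mu$. Applying Lemma 8 to $G_1$ gives a set $\Omega_1$ with $|\Omega_1|\le\delta\mu$. It contains $U\cap\Omega_0$, since those columns of $\mathbf A$ lie inside $G_1$.

Restrict (A.4) to the rows $R_1:=[m]\setminus(G_1\cup\mathcal N(\Omega_1))$. On these rows the columns indexed by $U\cap\Omega_1$ vanish in both $\mathbf A$ and $\mathbf B$, and those indexed by $U\setminus\Omega_1$ agree. By Lemma 8, the matrix $\mathbf A(R_1,U\setminus\Omega_1)$ satisfies the hypothesis of Lemma 9. Applying that lemma to each sample shows that $\mathbf X$ and $\mathbf Z$ agree on the rows in $U\setminus\Omega_1$.

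Thus $U\cap\Omega_1$ is residual, and has size at most $\delta\min(|U|,k)$. Repeating the argument shows that the empty set is residual, so $\mathbf Z=\mathbf X$ after a permutation. Since $H_\emptyset=\emptyset$, Step 1 then gives $\mathbf B=\mathbf A$. □

## References

[1] M. Murray and J. Tanner, *The permuted striped block model and its factorization - algorithms with recovery guarantees*, arXiv:2004.05094, version of April 2020.

[2] M. Murray and J. Tanner, *Encoder blind combinatorial compressed sensing*, IEEE Transactions on Information Theory, 68 (2022). Revised version of [1].

[3] R. Mendoza-Smith and J. Tanner, *Expander $\ell_0$-decoding*, Applied and Computational Harmonic Analysis, 45 (2018), pp. 642–667. Numbering as in arXiv:1508.01256.

[4] C. J. Garfinkle and C. J. Hillar, *On the uniqueness and stability of dictionaries for sparse representation of noisy signals*, arXiv:1606.06997.

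[5] A. Jung, Y. C. Eldar, and N. Görtz, *On the minimax risk of dictionary learning*, arXiv:1507.05498.

[6] P. Awasthi and A. Vijayaraghavan, *Towards learning sparsely used dictionaries with arbitrary supports*, arXiv:1804.08603.

[7] D. A. Spielman, H. Wang, and J. Wright, *Exact recovery of sparsely-used dictionaries*, arXiv:1206.5882.

[8] S. Arora, R. Ge, and A. Moitra, *New algorithms for learning incoherent and overcomplete dictionaries*, arXiv:1308.6273.

[9] M. Alekhnovich, E. A. Hirsch, and D. Itsykson, *Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas*, Journal of Automated Reasoning, 35 (2005), pp. 51–72.

[10] K. Joag-Dev and F. Proschan, *Negative association of random variables with applications*, Annals of Statistics, 11 (1983), pp. 286–295.
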